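\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\dimH}{\dim_{\mathrm H}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Convergence of Fully Derandomized Simulated Annealing in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gerber and Bornn proved that simulated annealing driven by a $(t,d)$-sequence finds the global maximum if the trailing digits of the input are randomized and the temperatures satisfy $\sum_n T_n\log n<\infty$. They left open the deterministic algorithm in dimension $d\geq 2$. We prove that it converges in every dimension and from every starting point when the input is a Sobol', Faure or Niederreiter sequence and the proposal belongs to a class containing all truncated Gaussian product kernels. The objective need only be continuous, with suboptimal level sets of Hausdorff dimension less than $d$. For arbitrary $(t,d)$-sequences and Lipschitz kernels we obtain convergence for almost every Lipschitz objective. Some additional hypothesis is unavoidable: under the original assumptions, every $(t,d)$-sequence with $d\geq2$ can fail on a concave objective. Finally, in the randomized theorem we replace the summability of $T_n\log n$ by $T_n\log n\to0$, which also suffices for our main deterministic result, and we show that this condition is necessary.
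\end{abstract}

\section{Introduction}

Simulated annealing (SA), introduced by \citet{KGV}, is a standard method for maximizing a function $\varphi$ that has many local optima or no usable gradient. It proposes a move, accepts it if $\varphi$ increases, and tolerates a decrease with a probability governed by a temperature $T_n$. Classical convergence results include those of \citet{Hajek} for finite spaces and \citet{Belisle} for bounded subsets of $\R^d$.

\citet{GB17} proposed to drive SA with quasi-Monte Carlo (QMC) points. Their algorithm, QMC-SA, keeps the first $R$ digits of a $(t,d)$-sequence and draws the others at random. Their main theorem gives almost sure convergence on $[0,1]^d$ for finite $R$, provided that $\sum_nT_n\log n<\infty$ and that the level sets of $\varphi$ have bounded Minkowski content. Their experiments use a plain Sobol' sequence, that is $R=\infty$, but their theory covers this case only for $d=1$. The extension to time-varying kernels in \citet{GB18} has the same restriction and the same conditions on $T_n$ and $\varphi$, and we know of no later result that removes them. The consistency theory of Markov chain QMC \citep{OT,CDO} does not apply here, because it requires completely uniformly distributed inputs, whereas consecutive Sobol' points are strongly dependent.

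In this paper we treat $R=\infty$ in all dimensions. The main result, Theorem \ref{thm:main}, proves convergence for the usual digital sequences under a stability condition on the proposal kernel. The condition holds for truncated Gaussian random walks of any step size, and the level sets need only have Hausdorff dimension less than $d$. Theorem \ref{thm:generic} allows every $(t,d)$-sequence and every Lipschitz kernel, and proves convergence for almost every objective. Theorem \ref{thm:counter} shows that the theorem of Gerber and Bornn becomes false, for every $(t,d)$-sequence with $d\geq2$, if one sets $R=\infty$ and adds no hypothesis.

We also determine which cooling schedules are admissible. For finite $R$, Theorem \ref{thm:random} needs only $T_n\log n\to0$ and level sets of measure zero, with no new assumption on the kernel or the sequence. The same condition on $T_n$ suffices in Theorem \ref{thm:main}, and Proposition \ref{prop:sharp} shows that it is necessary. Thus the temperature may decrease almost as slowly as $1/\log n$, while the earlier condition excludes even $T_n=1/n$.

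The obstacle when $d\geq2$ is that the algorithm may move forever along a level set, never resting long enough for equidistribution to produce a good candidate. We exclude this by showing that the pattern of acceptances carries too little information about the input to confine the chain to a thin set. The telescoping of entropies over scales that we use is in the spirit of the entropy decrement argument of \citet{Tao}. The notion of ``almost every objective'' and the dimension count behind Theorem \ref{thm:generic} come from the theory of prevalence \citep{SYC}.

Sections \ref{sec:prel} and \ref{sec:alg} describe the input sequences and the algorithm. Section \ref{sec:conv} contains the convergence results, Section \ref{sec:ext} extends them to other acceptance rules, and Section \ref{sec:ex} checks the assumptions for random walk kernels. Open questions are listed in Section \ref{sec:conc}, and the longer proofs are in the appendices.

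\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

Throughout, $\X=[0,1]^d$, $\|\cdot\|$ is the supremum norm, $\lambda_d$ is Lebesgue measure and $\dimH$ is Hausdorff dimension. We write $m:n=\{m,\dots,n\}$ and $\N=\{0,1,\dots\}$. For a bounded $\varphi:\X\to\R$, let $\varphi^*=\sup\varphi$ and $\X_\ell=\{x\in\X:\varphi(x)=\ell\}$.

Every Markov kernel $K$ on $\X$ is assumed to satisfy the following condition, which is equivalent to the two kernel assumptions of \citet{GB17}.
\begin{enumerate}[label=$(A_{\arabic*})$]
\item\label{A1} $K$ has a density $K(y|x)$ that is continuous on $\X^2$, with $0<\underline K\leq K(y|x)\leq\bar K<\infty$.
\end{enumerate}
Let $F_K(x,\cdot)$ be the transformation of \citet{Ros}: its $i$-th component is the conditional distribution function of $y_i$ given $y_1,\dots,y_{i-1}$ under $K(x,\cdot)$. Under \ref{A1}, $(x,y)\mapsto(x,F_K(x,y))$ is a continuous bijection of a compact space. Hence
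$$
G(x,u):=F_K^{-1}(x,u)
$$
is continuous on $\X\times[0,1]^d$. The map $G(x,\cdot)$ sends $\lambda_d$ to $K(x,\cdot)$. Its iterates are defined by $G_0(x)=x$ and $G_k(x;u^{1:k})=G(G_{k-1}(x;u^{1:k-1}),u^k)$.

\subsection{Introduction to $(t,d)$-sequences and digital sequences}

Fix a base $b\geq2$. An \emph{aligned block} of length $b^m$ is a set of indices $ab^m:((a+1)b^m-1)$ with $a\in\N$. A \emph{$b$-adic box} is a product of intervals $[a_ib^{-q_i},(a_i+1)b^{-q_i})\subseteq[0,1)$ with $a_i,q_i\in\N$.

\begin{definition}
A sequence $(u^n)_{n\geq0}$ in $[0,1)^d$ is a $(t,d)$-sequence in base $b$ if, for $m\geq t$, each aligned block of length $b^m$ puts exactly $b^t$ points in each $b$-adic box of volume $b^{t-m}$.
\end{definition}

Taking $m=t+dq$, we see that any $2b^{t+dq}$ consecutive terms meet every $b$-adic cube of side $b^{-q}$. Approximation by step functions also gives, for every continuous $f$ on $[0,1]^d$,
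\begin{equation}\label{eq:wd}
\lim_{W\to\infty}\ \sup_{n\geq0}\Big|\frac1W\sum_{k=1}^Wf(u^{n+k})-\int f\,\mathrm d\lambda_d\Big|=0.
\end{equation}

\begin{definition}
Let $b$ be a prime power, and identify the digits $0:(b-1)$ with the field $\mathbb F_b$, the digit $0$ being its zero. A $(t,d)$-sequence is digital if there are matrices $\mathsf C_1,\dots,\mathsf C_d$ over $\mathbb F_b$ such that, for $n=\sum_{r\geq1}n_rb^{r-1}$, the $k$-th digit of $u^n_i$ is $\sum_r\mathsf C_i(k,r)n_r$. We call it regular if there is an integer $\kappa\geq1$ such that $\mathsf C_i(k,r)=0$ whenever $k>\kappa r$.
\end{definition}

The matrices of Sobol' and Faure sequences are upper triangular, so these sequences are regular with $\kappa=1$. Niederreiter sequences are regular with $\kappa$ equal to the largest degree of their defining polynomials. See \citet[Chapters 4 and 8]{DP} for these constructions.

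\section{Quasi-Monte Carlo simulated annealing}\label{sec:alg}

Let $(u^n)$ be a $(t,d)$-sequence. For $R\in\N$, the associated $(t,d)_R$-sequence $(u_R^n)$ consists of independent points, with $u_R^n$ uniform on the $b$-adic cube of side $b^{-R}$ that contains $u^n$. We set $u_\infty^n=u^n$. Let $(v^n)$ be a $(0,1)$-sequence in base $b$ with $v^0=0$, and let $T_1\geq T_2\geq\dots>0$. Starting from $x^0\in\X$, iteration $n\geq1$ of QMC-SA has two steps.
\begin{enumerate}
\item Compute the candidate $y^n=G(x^{n-1},u_R^n)$.
\item Set $x^n=y^n$ if $v^n\leq\exp\{(\varphi(y^n)-\varphi(x^{n-1}))/T_n\}$, and $x^n=x^{n-1}$ otherwise.
\end{enumerate}
Unless stated otherwise, $T_{n+1}$ may depend on $x^{0:n}$, and conditions on the schedule are then understood pathwise. Let $e^n\in\{0,1\}$ indicate acceptance at iteration $n$. Then
\begin{equation}\label{eq:accept}
e^n=1\iff\varphi(y^n)\geq\varphi(x^{n-1})-\eta_n,\qquad\eta_n:=T_n\log(1/v^n).
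\end{equation}

The result that we improve is Theorem 1 of \citet{GB17}. It assumes \ref{A1}, that $\sum_nT_n\log n<\infty$, and that
\begin{equation}\label{eq:mink}
\varphi\text{ is continuous and }\ \sup_{\ell<\varphi^*}\ \lim_{\epsilon\downarrow0}\ \epsilon^{-1}\lambda_d\{x\in\X:\operatorname{dist}(x,\X_\ell)\leq\epsilon\}<\infty,
\end{equation}
and it concludes that $\varphi(x^n)\to\varphi^*$ almost surely for each $R\in\N$. Their Theorem 2 adds the case $d=1$, $R=\infty$. Condition \eqref{eq:mink} implies $\dimH\X_\ell\leq d-1$ for $\ell<\varphi^*$.

\section{Convergence results}\label{sec:conv}

For $R=\infty$ we use one or the other of the following assumptions.
\begin{enumerate}[label=$(A_{\arabic*})$,start=2]
\item\label{A2} There are $C_0<\infty$ and $\rho\in(0,1)$ such that
$$
\|h\|\leq C_0\big(\|G_k(\tilde x;\tilde w^{1:k})-G_k(x;w^{1:k})\|+\rho^k\big)
$$
for all $k\geq1$, all $x,\tilde x\in\X$ and all $w^j,\tilde w^j\in[0,1]^d$ with $\tilde w^j-w^j=h$ for every $j\in1:k$.
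\item\label{A3} For each $u\in[0,1]^d$, the map $G(\cdot,u)$ is Lipschitz.
\end{enumerate}
Assumption \ref{A2} says that a common shift of many successive inputs moves the final state, and that a change of starting point cannot undo this. Section \ref{sec:ex} gives simple sufficient conditions for both assumptions.

\subsection{Preliminary results}

Let $k_n$ be the least integer with $n<b^{k_n}$. The first bound below is Lemma 4 of \citet{GB17}. The second shows that, over $\bigO(\log n)$ consecutive iterations, the total descent obeys a bound of the same order.

\begin{lemma}\label{lem:drop}
For $1\leq m\leq n$ we have $\eta_n\leq T_nk_n\log b$ and
$$
\sum_{k=m}^n\eta_k\leq2T_m(n-m+1+k_n)\log b.
$$
\end{lemma}
\begin{proof}
Each aligned block of length $b^j$ contains exactly one $k$ with $v^k<b^{-j}$, and in the first block this index is $0$. Hence, for $k\in1:n$, we have $v^k\geq b^{-k_n}$ and $\log_b(1/v^k)\leq\sum_{j=0}^{k_n-1}\ind(v^k<b^{-j})$. The set $m:n$ meets at most $(n-m+1)b^{-j}+2$ aligned blocks of length $b^j$. Summing over $j$ gives the result.
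\end{proof}

The next two lemmas describe what failure would look like: the algorithm would have to move frequently while staying near one level for arbitrarily long periods.

\begin{lemma}\label{lem:hold}
Let $R=\infty$, let $\varphi$ be continuous and let $\theta<\varphi^*$. There is an integer $M$ such that, whenever $\varphi(x^n)\leq\theta$, at least one of $e^{n+1},\dots,e^{n+M}$ equals $1$.
\end{lemma}
\begin{proof}
This is the dispersion argument of \citet[Lemma 1]{GB17}. Let $x^*$ maximize $\varphi$. By uniform continuity of $\varphi\circ G$, there is a $q$ such that, for all $x$, $\varphi(G(x,u))>\theta$ whenever $\|u-F_K(x,x^*)\|\leq b^{-q}$. Let $M=2b^{t+dq}$. If $M$ candidates in a row were rejected at $x^n$, one of them would have value greater than $\theta$, contrary to \eqref{eq:accept}.
\end{proof}

\begin{lemma}\label{lem:stall}
Suppose that $\eta_n\to0$ and let $\ell=\liminf_n\varphi(x^n)$. For each $j\geq1$ there is a set $\I_j$ of $j$ consecutive integers, all greater than $j$, on which $|\varphi(x^n)-\ell|\leq2/j$.
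\end{lemma}
\begin{proof}
Choose $m\geq2j$ with $\varphi(x^m)\leq\ell+1/j$, so large that $\varphi(x^n)\geq\ell-1/j$ and $\eta_n\leq j^{-2}$ for all $n>m-j$. For $n\in\I_j:=(m-j+1):m$, \eqref{eq:accept} gives $\varphi(x^n)\leq\varphi(x^m)+1/j$.
\end{proof}

We need two structural properties of digital sequences. The first says that most stretches of $N$ consecutive points are translates of one of polynomially many patterns.

\begin{lemma}\label{lem:digital}
Let $(u^n)$ be a regular digital $(t,d)$-sequence.
\begin{enumerate}[label=(\alph*)]
\item There is a $C_1<\infty$ with the following property. For each $N\geq2$ there is a set $\D_N\subset(\R^d)^N$, with $|\D_N|\leq N^{C_1}$, such that $(u^{n-N+j}-u^n)_{j=1}^N\in\D_N$ for all $n$ outside a periodic set of density at most $1/N$.
\item For each $q\geq1$ there is a $p\geq q$ such that every aligned block of length $b^p$ contains a multiple $n$ of $b^q$ with $\|u^{n+k}-u^k\|\leq b^{-q}$ for $0\leq k<b^q$.
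\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $m$ be the least integer with $b^m\geq N^2$. Discard the $n$ with $n\bmod b^m<N-1$; these have density at most $1/N$. For any other $n$, the digit vectors of $n-N+j$ and $n$ differ only in the first $m$ places, and their difference is determined by $j$ and $n\bmod b^m$. By linearity and regularity, each coordinate of $u^{n-N+j}$ agrees with that of $u^n$ beyond digit $\kappa m$. Moreover, $u^{n-N+j}-u^n$ is determined by $j$, by $n\bmod b^m$ and by the first $\kappa m$ digits of the coordinates of $u^n$. There are therefore at most $b^{m(1+d\kappa)}\leq(bN^2)^{1+d\kappa}$ patterns.

(b) Consider the linear map sending the digit vector of a multiple $n$ of $b^q$ to the first $q$ digits of all coordinates of $u^n$. Its range is finite, so for some $p\geq q$ it is spanned by the images of the digit positions $(q+1):p$. Whatever the higher digits are, these positions can be filled so that the image is zero. For such an $n$ and $k<b^q$, the digit vector of $n+k$ is the sum of those of $n$ and $k$. Hence $u^{n+k}$ and $u^k$ share their first $q$ digits.
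\end{proof}

The following lemma is the core of the paper. It places no restriction on how the acceptance indicators depend on the inputs.

\begin{lemma}\label{lem:key}
Assume \ref{A1} and \ref{A2}. Let $(X_k,U_k,E_k)_{k\in\Z}$ be a stationary process in $\X\times[0,1]^d\times\{0,1\}$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Almost surely, $X_k=G(X_{k-1},U_k)$ if $E_k=1$, and $X_k=X_{k-1}$ if $E_k=0$.
\item For some $M$, $\P(E_1=\dots=E_M=0)=0$.
\item $U_0$ is uniform on $[0,1]^d$.
\item For some $C_1$ and each $N\geq2$, there is a set $\D_N$ with $|\D_N|\leq N^{C_1}$ and $\P\big((U_j-U_N)_{j=1}^N\notin\D_N\big)\leq1/N$.
\end{enumerate}
Then $\P(X_0\in L)=0$ for every Borel set $L\subseteq\X$ with $\dimH L<d$.
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app:key}.
\end{proof}

\subsection{Consistency results for deterministic QMC-SA}

\begin{theorem}\label{thm:main}
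Let $d\geq1$ and $R=\infty$, and let $(u^n)$ be a regular digital $(t,d)$-sequence. Assume \ref{A1} and \ref{A2}. Let $\varphi$ be continuous, with $\dimH\X_\ell<d$ for every $\ell<\varphi^*$. If $T_n\log n\to0$, then $\varphi(x^n)\to\varphi^*$ for every $x^0\in\X$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:drop}, $\eta_n\to0$. Suppose that $\ell=\liminf_n\varphi(x^n)<\varphi^*$. Take the sets $\I_j$ from Lemma \ref{lem:stall}, and take $M$ from Lemma \ref{lem:hold} with $\theta=(\ell+\varphi^*)/2$.

Put $\zeta^n=(x^n,u^n,e^n)$ for $n\geq1$, and define $\zeta^n$ arbitrarily for $n\leq0$. Let $\nu_j$ be uniform on $\I_j$. The random sequences $(\zeta^{\nu_j+k})_{k\in\Z}$ take values in the compact metrizable space $(\X\times[0,1]^d\times\{0,1\})^{\Z}$. Along a subsequence they therefore converge in law, to a process $(X_k,U_k,E_k)_{k\in\Z}$. The limit is stationary, because the laws of $\nu_j$ and $\nu_j+1$ are at total variation distance $1/j$.

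We check the hypotheses of Lemma \ref{lem:key}. Property (i) is a closed condition, since $G$ is continuous, so it passes to the limit. Property (ii) follows from Lemma \ref{lem:hold}, since $\varphi(x^n)\leq\theta$ on $\I_j$ for large $j$. Property (iii) follows from \eqref{eq:wd}. Property (iv) follows from Lemma \ref{lem:digital}(a) and the portmanteau theorem, the finite set $\D_N$ being closed.

Lemma \ref{lem:key} gives $\P(X_0\in\X_\ell)=0$. But $|\varphi(x^{\nu_j})-\ell|\leq2/j$ and $\varphi$ is continuous, so $X_0\in\X_\ell$ almost surely. This is a contradiction.
\end{proof}

If the sets $\X_\ell$, $\ell<\varphi^*$, are countable, neither \ref{A2} nor the digital structure is needed. Indeed, in the limit process, $E_1=1$ forces $U_1$ into the countable set $F_K(\X_\ell\times\X_\ell)$, so (ii) and (iii) are incompatible. This extends the univariate theorem of \citet{GB17}, in which the level sets are finite, to all schedules with $T_n\log n\to0$.

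The next result covers many more kernels and all $(t,d)$-sequences, at the price of a negligible set of objectives. Let $\Pi$ be the space of polynomials on $\R^d$ of degree at most $d+1$, equipped with Lebesgue measure on the coefficients.

\begin{theorem}\label{thm:generic}
Let $R=\infty$ and let $(u^n)$ be any $(t,d)$-sequence. Assume \ref{A1} and \ref{A3}, and let $\varphi_0:\X\to\R$ be Lipschitz. For almost every $P\in\Pi$, QMC-SA applied to $\varphi=\varphi_0+P$ satisfies $\varphi(x^n)\to\varphi^*$ for every $x^0\in\X$ and every schedule with $\sum_nT_n\log n<\infty$. If $(u^n)$ is a regular digital sequence, the condition $T_n\log n\to0$ suffices.
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:generic}.
\end{proof}

The assumptions of \citet{GB17} alone do not give deterministic convergence, whichever sequence is used. In particular, \ref{A2} cannot be deleted from Theorem \ref{thm:main}.

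\begin{theorem}\label{thm:counter}
Let $d\geq2$, $b\geq2$, $t\geq0$ and $x^\circ=(1/2,\dots,1/2)$. There is a kernel satisfying \ref{A1} with the following property. For every $(t,d)$-sequence in base $b$ there is an $x^0\in\X$ such that, for every non-adaptive schedule with $\sup_nT_n\log n<\infty$ and all sufficiently large $A$, QMC-SA with $R=\infty$ and
$$
\varphi(x)=-A\|x-x^\circ\|
$$
satisfies $\varphi(x^n)=\varphi^*-A/8$ for all $n$. This objective is concave and satisfies \eqref{eq:mink}.
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:counter}.
\end{proof}

\subsection{The case $R\in\N$ and the optimal condition on the cooling schedule}

For finite $R$, no assumption on the kernel beyond \ref{A1} is needed. The following theorem contains Theorem 1 of \citet{GB17}.

\begin{theorem}\label{thm:random}
Let $R\in\N$, let $(u^n)$ be any $(t,d)$-sequence and assume \ref{A1}. Let $\varphi$ be bounded and measurable, with $\lambda_d(\X_\ell)=0$ and $\lambda_d(\varphi>\ell)>0$ for every $\ell<\varphi^*$. If $T_n\log n\to0$, then $\varphi(x^n)\to\varphi^*$ almost surely.
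\end{theorem}

\begin{proof}
Fix $\theta<\theta'<\varphi^*$, and put $p=\underline K\lambda_d(\varphi>\theta')>0$ and $W=2b^{t+dR}$. The function $\ell\mapsto\lambda_d(\varphi\leq\ell)$ is uniformly continuous on $(-\infty,\theta']$. We can therefore choose $\epsilon\in(0,\theta'-\theta)$ with
\begin{equation}\label{eq:eps}
Wb^{dR}\bar K\,\sup_{\ell\leq\theta}\lambda_d(|\varphi-\ell|\leq\epsilon)\leq p/2.
\end{equation}
Let $\mathcal F_m$ be the history up to iteration $m$. Consider the candidates $\tilde y^k=G(x^m,u_R^k)$, $m<k\leq m+W$, that would be generated if the chain stayed at $x^m$. Let $\Omega_m\in\mathcal F_{m+W}$ be the event that either $\varphi(x^m)>\theta$, or
$$
\max_k\varphi(\tilde y^k)>\theta'\quad\text{and}\quad\min_k|\varphi(\tilde y^k)-\varphi(x^m)|>\epsilon.
$$
The set $\{u:\varphi(G(x^m,u))>\theta'\}$ has measure at least $p$, so it fills a fraction at least $p$ of some $b$-adic cube of side $b^{-R}$. One of the $W$ inputs is uniform on that cube, so the first inequality has conditional probability at least $p$. Each input has density at most $b^{dR}$. Hence, when $\varphi(x^m)\leq\theta$, the second inequality fails with conditional probability at most $p/2$, by \eqref{eq:eps}. Thus $\P(\Omega_m|\mathcal F_m)\geq p/2$.

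For large $n$, set $J=\lceil8p^{-1}\log n\rceil$ and
$$
S_n=\sum_{j=1}^J\ind(\Omega_{n-jW}),\qquad D_n=\sum_{k=n-JW+1}^n\eta_k.
$$
Successive conditioning gives $\E\,2^{-S_n}\leq(1-p/4)^J\leq n^{-2}$. Hence $\sum_n2^{-S_n}<\infty$, and so $S_n\to\infty$, almost surely. Lemma \ref{lem:drop} gives $D_n\to0$.

Suppose that $D_n<\epsilon$ and $\varphi(x^n)\leq\theta-D_n$. By \eqref{eq:accept}, $\varphi(x^m)\leq\theta$ for all $m\in(n-JW):n$. Suppose also that $\Omega_m$ occurs, where $m=n-jW$ and $j\in1:J$, and let $k$ be the first index with $\varphi(\tilde y^k)>\varphi(x^m)+\epsilon$. The earlier candidates have values below $\varphi(x^m)-\epsilon$ and are rejected, so iteration $k$ increases $\varphi$ by more than $\epsilon$. It follows that
$$
\epsilon S_n-D_n\leq\varphi(x^n)-\varphi(x^{n-JW})\leq\sup\varphi-\inf\varphi.
$$
Almost surely this is false for all large $n$. Thus $\liminf_n\varphi(x^n)\geq\theta$ almost surely, and we let $\theta\uparrow\varphi^*$ along a sequence.
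\end{proof}

Some condition on the level sets is needed when $R\geq1$. Take $d=1$ and the binary van der Corput sequence, for which $u_R^n\geq1/2$ exactly when $n$ is odd. Let the median of $K(x,\cdot)$ be above $2/3$ for $x\leq1/3$ and below $1/3$ for $x\geq2/3$. If $\varphi$ is positive on $(1/3,2/3)$ and zero elsewhere, the chain started at $0$ jumps over this interval forever.

Next we show that the cooling condition in Theorems \ref{thm:main} and \ref{thm:random} cannot be weakened. For Monte Carlo SA, a related obstruction appears in \citet[Theorem 2]{Belisle}.

\begin{proposition}\label{prop:sharp}
Assume \ref{A1}, let $R\in\N\cup\{\infty\}$, and let $(T_n)$ be a non-adaptive schedule with $\limsup_nT_n\log n>0$. There is a linear $\varphi$ for which almost sure convergence of $\varphi(x^n)$ to $\varphi^*$ fails.
\end{proposition}
\begin{proof}
Choose $c>0$ such that $T_N\log N\geq2c$ for infinitely many $N$. For a large such $N$, let $2b^m\leq N<2b^{m+1}$. Some $n\in b^m:(2b^m-1)$ has $v^n<b^{-m}$, and then $\eta_n\geq T_N(\log N-\log(2b))\geq c$. The deterministic set $\mathcal N=\{n:\eta_n\geq c\}$ is therefore infinite.

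Run the algorithm with the same input for the two objectives $\varphi_\pm(x)=\pm cx_1$. In both runs, every candidate with $n\in\mathcal N$ is accepted. By \ref{A1}, $u_{R,1}^n\leq\bar Ky_1^n$ and $1-u_{R,1}^n\leq\bar K(1-y_1^n)$. Convergence for $\varphi_+$ thus forces $u_{R,1}^n\to1$ along $\mathcal N$, while convergence for $\varphi_-$ forces $u_{R,1}^n\to0$ along $\mathcal N$. These cannot both hold.
\end{proof}

\section{A wider class of acceptance rules}\label{sec:ext}

Following \citet[Section 5]{GB17}, replace Step 2 by any rule that accepts when $\varphi(y^n)\geq\varphi(x^{n-1})$ and rejects when $\varphi(y^n)<\varphi(x^{n-1})-\eta_n$, where $(\eta_n)$ is now an arbitrary nonnegative sequence. In the remaining cases the decision may depend on the current candidate and on the past in any measurable way. Threshold accepting \citep{DS} is an example.

\begin{corollary}
For such a rule, Theorem \ref{thm:main} holds with $\eta_n\to0$ in place of the cooling condition, and Theorem \ref{thm:random} holds with $\eta_n\log n\to0$. Theorem \ref{thm:generic} holds with $\sum_n\eta_n<\infty$, or with $\eta_n\to0$ for regular digital sequences.
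\end{corollary}
\begin{proof}
The three proofs use \eqref{eq:accept} only through the two properties just required of the rule. They use the cooling conditions only to obtain $\eta_n\to0$, $D_n\to0$ or $\sum_n\eta_n<\infty$. Since $D_n$ is a sum of $\bigO(\log n)$ terms with indices $n-\bigO(\log n)$, the condition $\eta_n\log n\to0$ implies $D_n\to0$.
\end{proof}

The corresponding result of Gerber and Bornn requires summable thresholds, and $d=1$ if $R=\infty$.

\section{Examples}\label{sec:ex}

Let $f_1,\dots,f_d$ be continuous, strictly positive densities on $\R$, and let $\beta_{il}\in\R$ for $l<i$. Consider the kernel that draws $y_1,\dots,y_d$ in turn, the conditional density of $y_i$ being proportional to
\begin{equation}\label{eq:rw}
f_i(y_i-\mu_i)\,\ind(0\leq y_i\leq1),\qquad\mu_i=x_i+\sum_{l<i}\beta_{il}(y_l-x_l).
\end{equation}
For $\beta=0$ this is the usual truncated random walk. Gaussian $f_i$ with general $\beta$ give a Gaussian random walk with any nonsingular covariance matrix, truncated one coordinate at a time.

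\begin{proposition}\label{prop:kernel}
The kernel \eqref{eq:rw} satisfies \ref{A1} and \ref{A3}. It satisfies \ref{A2} if all the $f_i$ are log-concave, or if $\beta=0$ and all the $f_i$ are centred Cauchy densities with scale at least $1/2$.
\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app:kernel}.
\end{proof}

Theorem \ref{thm:main} thus applies to Gaussian, Laplace and logistic steps of every scale, and Theorem \ref{thm:generic} applies to Cauchy and Student steps of every scale.

As an illustration, consider the first experiment of \citet[Section 6.1]{GB17}, which uses a Sobol' sequence on $[-1,1]^2$. The objective is real analytic and not constant, so its level sets have dimension at most one. After rescaling, Theorem \ref{thm:main} proves convergence for all four of their Gaussian kernels and for their Cauchy kernels with $\sigma\in\{1,10\}$, under both $T_n\propto(n^{1+\epsilon}\log n)^{-1}$ and $T_n\propto1/n$.

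\section{Conclusion}\label{sec:conc}

For the standard digital sequences and log-concave random walk proposals, QMC-SA needs no randomization in any dimension. For kernels that are merely continuous, randomization cannot in general be removed once $d\geq2$. In the settings of Theorems \ref{thm:main} and \ref{thm:random}, a non-adaptive schedule works for all admissible objectives if and only if $T_n\log n\to0$.

Several questions remain. For Cauchy kernels of small scale we obtain deterministic convergence for almost every objective, but we do not know whether it holds for every objective satisfying \eqref{eq:mink}. We also do not know whether level sets of measure zero suffice in Theorem \ref{thm:main}. Finally, the compactness step in its proof gives no rate of convergence, and we have not considered time-varying kernels or unbounded domains.

\appendix

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

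Entropy $H$ and mutual information $I$ are measured in bits. We apply them only to random variables with finitely many values; see \citet[Chapter 2]{CT} for the properties used. For $u\in\R^d$, let $[u]_q=\lfloor2^qu\rfloor$ coordinatewise.

Choose $\gamma\in(0,d)$ with $\dimH L<d-\gamma$, an integer $\Lambda\geq4d/\gamma$ and an integer $\tau\geq1$ with $\rho^\tau\leq1/2$. For $s\geq1$ put
$$
q_s=\Lambda^s,\qquad N_s=M\tau q_s.
$$
By (ii) and stationarity, $E_{1:N_s}$ almost surely contains at least $\tau q_s$ ones.

\paragraph{Step 1: the acceptance pattern carries little information.}
Define
$$
h_s=N_s^{-1}H\big(E_{1:N_s}\,\big|\,[U_{1:N_s}]_{q_s}\big)\in[0,1].
$$
For $r\leq s$, split $1:N_s$ into blocks of length $N_r$. Use subadditivity of entropy, discard the conditioning variables outside each block, and apply stationarity. This gives
\begin{equation}\label{eq:sub}
H\big(E_{1:N_s}\,\big|\,[U_{1:N_s}]_{q_r}\big)\leq N_sh_r.
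\end{equation}
Since $[\cdot]_{q_s}$ determines $[\cdot]_{q_r}$, the left side is at least $N_sh_s$. Hence $(h_s)$ is nonincreasing.

For $s\geq3$, abbreviate
$$
N=N_s,\qquad A=E_{1:N},\qquad B=[U_N]_{q_s},\qquad Z=[U_{1:N}]_{q_{s-2}}.
$$
The pair $(B,Z)$ is a function of $[U_{1:N}]_{q_s}$, so $H(A|B,Z)\geq Nh_s$. Together with \eqref{eq:sub}, this yields
\begin{equation}\label{eq:info}
I(A;B|Z)=H(A|Z)-H(A|B,Z)\leq N_s(h_{s-2}-h_s).
\end{equation}

\paragraph{Step 2: for a fixed pattern, few inputs lead to $L$.}
Let $s_0\geq3$. Since $\dimH L<d-\gamma$, we can cover $L$ by countably many closed cubes $V_i$ with sides $r_i\in(0,2^{-q_{s_0-1}}]$ and $\sum_ir_i^{d-\gamma}\leq1$. For $s\geq s_0$, let
$$
\mathcal J_s=\{i:2^{-q_s}<r_i\leq2^{-q_{s-1}}\},\qquad O_s=\bigcup_{i\in\mathcal J_s}V_i.
$$
Then $L\subseteq\bigcup_{s\geq s_0}O_s$ and $\sum_{i\in\mathcal J_s}r_i^d\leq2^{-\gamma q_{s-1}}$.

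Fix $s\geq s_0$. Let $a\in\{0,1\}^N$ have its ones at $j_1<\dots<j_k$, where $k\geq\tau q_s$. For $\Delta\in\D_N$ and $i\in\mathcal J_s$, let $S(a,\Delta,i)$ be the set of $u\in[0,1]^d$ such that all the points $u+\Delta_j$ lie in $[0,1]^d$ and
$$
G_k(x;u+\Delta_{j_1},\dots,u+\Delta_{j_k})\in V_i\quad\text{for some }x\in\X.
$$
By \ref{A2} and $\rho^k\leq2^{-q_s}<r_i$, this set has diameter at most $2C_0r_i$. The dyadic cubes of side $2^{-q_s}$ that meet it therefore have total volume at most $(2C_0+2)^dr_i^d$. Let
$$
\mathcal B(a)=\big\{[u]_{q_s}:u\in S(a,\Delta,i)\text{ for some }\Delta\in\D_N,\ i\in\mathcal J_s\big\},
$$
and let $\mathcal B(a)$ be empty if $a$ has fewer than $\tau q_s$ ones. By (iii), for every fixed $a$,
\begin{equation}\label{eq:Ba}
\P\big(B\in\mathcal B(a)\big)\leq(2C_0+2)^dN^{C_1}2^{-\gamma q_{s-1}}.
\end{equation}

Next, let
$$
\mathcal Z=\big\{([u+\Delta_j]_{q_{s-2}})_{j=1}^N:u\in[0,1]^d,\ \Delta\in\D_N\big\}.
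$$
Fix $\Delta$ and a coordinate $l$. As $u_l$ runs through $[0,1]$, each of the $N$ nondecreasing integers $\lfloor2^{q_{s-2}}(u_l+\Delta_{j,l})\rfloor$ increases by $2^{q_{s-2}}$. Jointly they take at most $N2^{q_{s-2}}+1$ values. Since $dq_{s-2}\leq\gamma q_{s-1}/4$,
\begin{equation}\label{eq:Z}
|\mathcal Z|\leq N^{C_1}(2N)^d\,2^{\gamma q_{s-1}/4}.
\end{equation}

Let $\Gamma=\{(a,w,z):w\in\mathcal B(a),\ z\in\mathcal Z\}$, and let $\mu$ be the law of $(A,B,Z)$. If $X_N\in O_s$ and $(U_j-U_N)_{j=1}^N\in\D_N$, then (i) and (ii) show that $(A,B,Z)\in\Gamma$ almost surely. By (iv) and stationarity,
\begin{equation}\label{eq:Os}
\P(X_0\in O_s)\leq\mu(\Gamma)+1/N_s.
\end{equation}

\paragraph{Step 3: comparison with conditional independence.}
Define the probability law
$$
\tilde\mu(a,w,z)=\P(A=a|Z=z)\,\P(B=w,Z=z),
$$
where $z$ ranges over the values of $Z$ that have positive probability. By \eqref{eq:Ba} and \eqref{eq:Z},
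\begin{align*}
\tilde\mu(\Gamma)&=\sum_{z\in\mathcal Z}\sum_a\P(A=a|Z=z)\,\P\big(B\in\mathcal B(a),Z=z\big)\\
&\leq|\mathcal Z|\max_a\P\big(B\in\mathcal B(a)\big)\leq(4C_0+4)^dN_s^{2C_1+d}\,2^{-3\gamma q_{s-1}/4}.
\end{align*}
Now $N_s=M\tau\Lambda q_{s-1}$. Hence there is an $s_1$, depending neither on $s_0$ nor on the cover, such that the last bound is at most $2^{-\gamma q_{s-1}/2}$ for $s\geq s_1$. From now on take $s_0\geq s_1$.

The quantity $I(A;B|Z)$ is the Kullback--Leibler divergence of $\mu$ from $\tilde\mu$. Apply the data processing inequality to the indicator of $\Gamma$, and use that a binary entropy is at most one. This gives
$$
I(A;B|Z)\geq\mu(\Gamma)\log_2\frac1{\tilde\mu(\Gamma)}-1\geq\frac{\gamma q_{s-1}}2\,\mu(\Gamma)-1.
$$
(If $\tilde\mu(\Gamma)=0$, then $\mu(\Gamma)=0$ and the resulting inequality is trivial.) Combining this with \eqref{eq:info} and \eqref{eq:Os}, we obtain
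$$
\P(X_0\in L)\leq\sum_{s\geq s_0}\Big(\frac1{N_s}+\frac2{\gamma q_{s-1}}+\frac{2M\tau\Lambda}\gamma\,(h_{s-2}-h_s)\Big).
$$
The summands do not depend on the cover. The first two terms are geometric, and the third telescopes because $(h_s)$ is nonincreasing and bounded. The right side is thus the tail of a convergent series, and letting $s_0\to\infty$ proves the lemma. \qed

\section{Proof of Theorem \ref{thm:generic}}\label{app:generic}

We first fix a sequence $(w^k)_{k\geq1}$ in $[0,1]^d$ that does not depend on $P$. For the first assertion, use compactness to choose $n_q\to\infty$ such that $w^k=\lim_qu^{n_q+k}$ exists for every $k$. For the assertion on digital sequences, take $w^k=u^k$. In both cases, \eqref{eq:wd} shows that $(w^k)$ is equidistributed.

Suppose that $\ell=\liminf_n\varphi(x^n)<\varphi^*$ for $\varphi=\varphi_0+P$, some starting point and some admissible schedule. We claim that there are $n_q\to\infty$ with
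\begin{equation}\label{eq:limit}
u^{n_q+k}\to w^k\quad(k\geq1),\qquad\varphi(x^{n_q+k})\to\ell\quad(k\geq0).
\end{equation}
In the first case, $\sum_n\eta_n<\infty$ by Lemma \ref{lem:drop}. The sequence $\varphi(x^n)+\sum_{k\leq n}\eta_k$ is then bounded and nondecreasing, so $\varphi(x^n)\to\ell$, and the $n_q$ already chosen will do. In the digital case, given $q$, take $p$ from Lemma \ref{lem:digital}(b) and $j=2b^p$. The set $\I_j$ of Lemma \ref{lem:stall} contains an aligned block of length $b^p$. Let $n_q$ be the index that Lemma \ref{lem:digital}(b) provides in this block. Then $n_q+k\in\I_j$ for $0\leq k<b^q$, and \eqref{eq:limit} follows.

Passing to a subsequence, we may assume that $x^{n_q+k}\to z^k$ and $e^{n_q+k}\to a_k$ for every $k$. Then $\varphi(z^k)=\ell$ for all $k\geq0$, and
$$
z^k=G(z^{k-1},w^k)\ \text{ if }a_k=1,\qquad z^k=z^{k-1}\ \text{ if }a_k=0.
$$
By Lemma \ref{lem:hold}, the set $\{k:a_k=1\}$ has bounded gaps. If $(z^k)$ took finitely many values, then $w^k=F_K(z^{k-1},z^k)$ would lie in a finite set for all these $k$, contradicting equidistribution. Hence there are $j_0<\dots<j_{d+1}$ such that $z^{j_0},\dots,z^{j_{d+1}}$ are distinct.

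There are countably many choices of $(j_0,\dots,j_{d+1})$ and $(a_1,\dots,a_{j_{d+1}})$. For each choice, $z^{j_i}=\Psi_i(z^0)$, where $\Psi_i:\X\to\X$ does not depend on $P$ and is Lipschitz by \ref{A3}. Let $\X'$ be the relatively open set of $z\in\X$ for which the $d+2$ points $\Psi_i(z)$ are distinct. It suffices to show that, for almost every $P$, no $z\in\X'$ solves
\begin{equation}\label{eq:system}
P(\Psi_i(z))-P(\Psi_0(z))=\varphi_0(\Psi_0(z))-\varphi_0(\Psi_i(z)),\qquad i\in1:(d+1).
\end{equation}

Let $D=\dim\Pi$. For fixed $z$, \eqref{eq:system} is a linear system in the $D$ coefficients of $P$, whose matrix and right side are Lipschitz in $z$. It has rank $d+1$ for $z\in\X'$. Indeed, a product of $d+1$ affine functions can be made to vanish at any $d+1$ of the points $\Psi_i(z)$ and not at the remaining one. Thus $\X'$ is a countable union of compact sets, on each of which one fixed $(d+1)\times(d+1)$ minor is bounded away from zero. On such a set, Cramer's rule expresses $d+1$ coefficients of $P$ as a locally Lipschitz function of $z\in\R^d$ and of the other $D-d-1$ coefficients. The corresponding polynomials lie in a locally Lipschitz image of a subset of $\R^{D-1}$, which is null in $\R^D$. \qed

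\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}

The construction stores the future inputs in the position of the chain along a level set. Put $M=2b^{t+2d}$ and $\gamma=1/(4M)$. Let
$$
S=\{5/8\}\times[3/8,5/8]\times\{1/2\}^{d-2},\qquad Q=[1/4,3/4]^d,
$$
so that $S\subset Q$, $\varphi=-A/8$ on $S$, and $\varphi<-A/4$ outside $Q$.

\paragraph{The kernel.}
Let $\Sigma=\{0,1\}^{\N}$, and let $\psi:\Sigma\to[\gamma,1-\gamma]^d$ be a continuous surjection, obtained for instance from binary expansions. Let $\Omega$ be the space of sequences $\omega=(\omega_1,\omega_2,\dots)$ in $\Sigma$, with the product topology, and let $\vartheta$ be the left shift on $\Omega$. Since $\Omega$ is homeomorphic to the Cantor set, there is a topological embedding $\iota:\Omega\to S$. The formula
$$
w(\iota(\omega))=\psi(\omega_1)-\gamma\,\iota(\vartheta\omega)
$$
defines a continuous map from the compact set $\iota(\Omega)$ to $[0,1-\gamma]^d$. By Tietze's theorem it extends to a continuous map $w:\X\to[0,1-\gamma]^d$.

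Let $\pi_-$ and $\pi_+$ be continuous probability densities that vanish outside $[0,1/4]$ and $[3/4,1]$ respectively. Define
$$
K(y|x)=\prod_{i=1}^d\big\{\gamma+w_i(x)\pi_-(y_i)+(1-\gamma-w_i(x))\pi_+(y_i)\big\}.
$$
This density is continuous and at least $\gamma^d$, so \ref{A1} holds. Moreover,
\begin{equation}\label{eq:FQ}
F_K(x,y)=w(x)+\gamma y\qquad\text{for }y\in Q.
\end{equation}

\paragraph{The acceptance times.}
Let $(u^n)$ be a $(t,d)$-sequence. We construct $0=n_0<n_1<\cdots$ such that, for $j\geq1$,
\begin{equation}\label{eq:times}
u^{n_j}\in[\gamma,1-\gamma]^d,\qquad\|u^n-u^{n_j}\|\geq\gamma\quad\text{for }n_{j-1}<n<n_j.
\end{equation}
The function $\delta(u)=\min_i\min(u_i,1-u_i)$ is $1$-Lipschitz. Given $n_{j-1}$, put $m_0=0$ and $m_k=\max\{\delta(u^n):n_{j-1}<n\leq n_{j-1}+k\}$. The set $Q$ contains a $b$-adic cube of side $b^{-2}$, so $m_M\geq1/4$. Hence $m_k-m_{k-1}\geq\gamma$ for some $k\in1:M$, and $n_j=n_{j-1}+k$ satisfies \eqref{eq:times}.

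\paragraph{The trajectory.}
Choose $\omega\in\Omega$ with $\psi(\omega_j)=u^{n_j}$ for all $j\geq1$. Put $p_j=\iota(\vartheta^j\omega)\in S$ and $x^0=p_0$. Let $A\geq8\sup_n\eta_n$; the supremum is finite by Lemma \ref{lem:drop}.

Suppose that $x^{n_{j-1}}=p_{j-1}$. By \eqref{eq:FQ} and the definition of $w$,
$$
F_K(p_{j-1},y)=u^{n_j}+\gamma(y-p_j)\qquad\text{for }y\in Q.
$$
An input that produces a candidate in $Q$ is therefore at distance less than $\gamma$ from $u^{n_j}$. By \eqref{eq:times}, the candidates with $n_{j-1}<n<n_j$ lie outside $Q$, and \eqref{eq:accept} shows that they are rejected. At time $n_j$ the candidate is $p_j$, which has the same value as $p_{j-1}$ and is accepted. By induction, $x^n\in S$ for all $n$, so $\varphi(x^n)=-A/8$, while $\varphi^*=0$.

Finally, the nonempty level sets below $\varphi^*$ are boundaries of cubes of side at most one. The limits in \eqref{eq:mink} therefore exist and are at most $4d$. \qed

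\section{Proof of Proposition \ref{prop:kernel}}\label{app:kernel}

Assumption \ref{A1} is immediate. Let $\Phi_i$ be the distribution function of $f_i$. The point $y=G(x,u)$ is given recursively by $y_i=g_i(\mu_i,u_i)$, where
$$
g_i(\mu,u)=\mu+\Phi_i^{-1}\big((1-u)\Phi_i(-\mu)+u\,\Phi_i(1-\mu)\big).
$$
This function is continuously differentiable, with
$$
\partial_ug_i=\frac{\Phi_i(1-\mu)-\Phi_i(-\mu)}{f_i(g_i-\mu)},\qquad
\partial_\mu g_i=1-\frac{(1-u)f_i(-\mu)+uf_i(1-\mu)}{f_i(g_i-\mu)}.
$$
The variable $\mu_i$ ranges over a compact interval. On that interval the derivatives are bounded, and there are constants such that $0<c\leq\partial_ug_i\leq C$ and $\partial_\mu g_i\leq\rho_0$, where $\rho_0\in(0,1)$. Induction on $i$ gives \ref{A3}.

\paragraph{Monotonicity.}
We show that $\partial_\mu g_i\geq0$ in the two cases of the statement. This inequality says that $f_i\circ\Phi_i^{-1}$ lies above its chord on $[\Phi_i(-\mu),\Phi_i(1-\mu)]$. If $f_i$ is log-concave, then $f_i\circ\Phi_i^{-1}$ is concave \citep[see also][]{Bob}, because its right derivative $(\log f_i)'_+\circ\Phi_i^{-1}$ is nonincreasing.

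For the Cauchy density with scale $\sigma\geq1/2$, put $\theta=\arctan(z/\sigma)$. Then $\Phi_i(z)$ is affine in $\theta$ and $f_i(z)$ is proportional to $\cos^2\theta$. Since $\mu\in[0,1]$, we must show that $\sin^2$ lies below its chord on $[\theta_0,\theta_1]$ whenever $-\arctan2\leq\theta_0\leq0\leq\theta_1\leq\arctan2$. By convexity of $\tan$ and because $\arctan2>1$, we have $\tan\theta\leq2\theta$ on $[0,\arctan2]$. Hence $\theta^{-1}\sin^2\theta$ is nondecreasing there. It follows that $\sin^2$ lies below its piecewise linear interpolant at $\theta_0,0,\theta_1$. This interpolant is convex, so it lies below the chord.

\paragraph{Verification of \ref{A2}.}
In the notation of \ref{A2}, let $\delta^j=G_j(\tilde x;\tilde w^{1:j})-G_j(x;w^{1:j})$, so that $\|\delta^0\|\leq1$. The mean value theorem gives
$$
\delta^j_i=\alpha_{ji}\Big(\delta_i^{j-1}+\sum_{l<i}\beta_{il}(\delta_l^j-\delta_l^{j-1})\Big)+c_{ji}h_i,\qquad\alpha_{ji}\in[0,\rho_0],\quad c_{ji}\in[c,C].
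$$
Define $\Theta_{0i}=0$ and $\Theta_{ji}=\alpha_{ji}\Theta_{j-1,i}+c_{ji}$. Then $c\leq\Theta_{ji}\leq C/(1-\rho_0)$ for $j\geq1$. Fix $\rho\in(\rho_0,1)$, and put $m_0=0$ and $m_i=\max_{l\leq i}|h_l|$. We claim that
\begin{equation}\label{eq:rem}
r_i^j:=\delta_i^j-\Theta_{ji}h_i=\bigO(m_{i-1}+\rho^j),
\end{equation}
with constants that depend only on the kernel and on $\rho$. If the claim holds for all $l<i$, then $\delta_l^j=\bigO(m_{i-1}+\rho^j)$ for these $l$. Consequently
$$
|r_i^j|\leq\rho_0|r_i^{j-1}|+\bigO(m_{i-1}+\rho^j),\qquad|r_i^0|\leq1,
$$
and iterating this inequality gives \eqref{eq:rem} for $i$.

Taking $j=k$ in \eqref{eq:rem} yields $c|h_i|\leq\|\delta^k\|+\bigO(m_{i-1}+\rho^k)$. A second induction on $i$ gives $\|h\|=m_d=\bigO(\|\delta^k\|+\rho^k)$, which is \ref{A2}. \qed

\end{document}
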